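# The number of weighted sum problems needed to compute one weight set component

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many weighted sum problems must be solved to compute the weight set component of a single image. Fix the number $p\ge 3$ of objectives. Suppose that the images are integral, differ from the given image by at most a known bound $M$ in each objective, and are accessible only through a weighted sum solver. For components with at most $N$ facets and extreme points in total, the optimal number of solver calls is
$$\Theta\big(N\log(1+M^{p-2}/N)\big)$$
whenever $N$ and $M$ exceed a constant. The lower bound holds for randomized algorithms, even if the solver reports all optimal images. The upper bound is attained by a deterministic output polynomial algorithm whose weights have $O(\log M)$ bits. We also construct triobjective instances with $v$ images on which a depth-first run of the inner approximation method of Halffmann, Dietz, Przybylski, and Ruzika makes $\Omega(v^2)$ calls and, in exact rational arithmetic, produces a weight with $2^{\Omega(v)}$ bits.

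**Keywords** Multiobjective optimization · Weight set component · Weighted sum method · Oracle complexity

## 1 Introduction

A decision maker who has selected a solution of a multiobjective problem often wants to know for which weights it remains optimal. These weights form a polytope, the *weight set component* of its image. The components of all extreme supported nondominated images form the *weight set decomposition*. The decomposition can be very large even when the component of interest has few facets, so it is natural to compute that component on its own.

Halffmann, Dietz, Przybylski, and Ruzika [13] designed a method for three objectives that can do this. If there are $v$ extreme supported nondominated images, their analysis gives $O(v)$ solver calls per edge of the component and $O(v^2)$ calls for the decomposition. In this article, we determine how far the cost of one component can be reduced, for every fixed number $p\ge3$ of integer-valued objectives.

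### 1.1 Related work

For two objectives, the decomposition is found by Dichotomic Search [3]. For more objectives, Przybylski, Gandibleux, and Ehrgott [17] shrink supersets of the components, and Bökler and Mutzel [6] give an output polynomial algorithm. When the solver returns extreme images, each call of the latter algorithm finds a new image or confirms an extreme point of the decomposition. This gives $O(v)$ calls for three objectives. Csirmaz [9] and Shaji, Sobhanan, and Charkhgard [19] give related counts. These bounds depend on the size of the whole decomposition.

Alves and Costa [1] and Halffmann et al. [13] enlarge subsets of individual components. The bound in [13] for one component still depends on $v$.

One call decides whether a weight belongs to a given component. Our problem is thus related to learning a polytope from membership queries, which Goldberg and Kwek [11] solve in polynomial time in fixed dimension, given an interior point. Standard bisection and rounding arguments [12] give $O(N\log M)$ calls in the notation of the abstract, and we do not regard that bound as new. Counting lower bounds for membership queries do not carry over to a solver, since a single returned image may specify an entire facet.

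Our proofs use ideas from several other areas. Hiding digits in nested intervals is a classical device in convex optimization [7,16]. The construction of well-conditioned lattices follows ideas from Diophantine approximation [5,15]. Our packing argument adapts those of Dudley [10], Bronshtein and Ivanov [8], and Kamenev [14], and our count of extreme points follows the strategy of Andrews [2].

### 1.2 Our contribution

For fixed $p\geq3$ and all sufficiently large $N$ and $M$, we prove that algorithms which access the problem only through a solver need $\Omega(N\log(1+M^{p-2}/N))$ calls. The main difficulty is to fit $\Omega(N)$ independent search problems into one component using small integers, so that no call helps with two of them.

We match this bound by an algorithm that is given $M$ but not $N$. The cost per facet or extreme point falls from order $\log M$ to a constant as $N$ approaches $M^{p-2}$, and $O(M^{p-2})$ calls always suffice. For three objectives and $v\ge N$, we obtain the tight bound $\Theta(\min\{v,N\log(1+M/N)\})$. In particular, one component with a bounded number of edges can be as expensive as the whole decomposition, up to a constant factor.

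Finally, we show that the quadratic bound of [13] is attained by their algorithm under an admissible depth-first choice of edges. In the same run, the exact encoding length of the weights grows exponentially.

Section 2 describes the model, and Sect. 3 provides two facts about integer vectors. We prove the lower bound in Sect. 4. Section 5 contains the algorithm and the comparison with [13]. Section 6 concludes.

## 2 Preliminaries

Throughout, $p\ge3$ is fixed, and constants depend only on $p$. Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, $e_1,e_2,\dots$ are unit vectors, and $\mathbf 1$ is the all-ones vector.

Let $Y\subset\mathbb Z^p$ be the finite set of images of a multiobjective minimization problem. Every such set arises from a binary linear problem: take the images as the columns of the objective matrix and select exactly one column. The *weight set* and the *component* of $y\in Y$ are
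$$\Lambda=\{\lambda\ge0:\mathbf 1^\top\lambda=1\},\qquad \Lambda(y)=\{\lambda\in\Lambda:\lambda^\top y\le\lambda^\top y'\text{ for all }y'\in Y\}.$$
The images with $\dim\Lambda(y)=p-1$ are the extreme supported nondominated images [17]. We are given one of them and translate it to the origin.

**Definition 2.1** An instance has *range* $M$, for an integer $M\ge2$, if $Y\subseteq[-M,M]^p$. The *size* of $\Lambda(0)$ is its number of facets plus its number of extreme points. A *call* submits a weight $\lambda\in\Lambda$ and receives an image minimizing $\lambda^\top y$.

An algorithm knows $p$ and $M$, learns about $Y$ only through calls, and must output $\Lambda(0)$ exactly. We write
$$\Phi(N,M)=N\log(1+M^{p-2}/N).$$
This function increases with $N$ and satisfies
$$\Phi(N,M)=\Theta\big(\min\{N,M^{p-2}\}\cdot\log(2+M^{p-2}/N)\big).\tag{1}$$

Let $K$ be the cone generated by $Y\cup\{e_1,\dots,e_p\}$. Then
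$$\Lambda(0)=\{\lambda:\mathbf 1^\top\lambda=1,\ \lambda^\top z\ge0\text{ for all }z\in K\}.$$
The extreme points of $\Lambda(0)$ are the normalized inner facet normals of $K$. We use the following special case of a known theorem.

**Proposition 2.2** (Reisner, Schütt, and Werner [18]) *For every $d\ge2$ there are constants $s_d$ and $C_d$ with the following property. Every $d$-dimensional polytope with $s\ge s_d$ extreme points has an extreme point whose omission from the convex hull reduces the volume by a fraction of at most $C_d\,s^{-(d+1)/(d-1)}$.*

## 3 Foundations

The first result of this section controls the size of our hard instances. The second provides the regions of the weight set in which information will be hidden.

### 3.1 Counting extreme points

**Lemma 3.1** *In an instance of range $m$, the component $\Lambda(0)$ has $O(m^{p-2})$ extreme points.*

**Proof** Write each extreme point as $a/(\mathbf 1^\top a)$ with a primitive integer vector $a\ge0$.

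First consider those with $\mathbf 1^\top a>m$. The facet of $K$ with normal $a$ contains $p-1$ linearly independent integer vectors of $[-m,m]^p$. The lattice $\mathbb Z^p\cap a^\perp$ has determinant $\|a\|$. Hence the facet meets the box in a set of $(p-1)$-dimensional volume at least $\|a\|/(p-1)!=\Omega(m)$. The convex body $K\cap[-m,m]^p$ has surface area $O(m^{p-1})$, so there are $O(m^{p-2})$ such facets.

Now take the remaining extreme points. While they do not affinely span $\Lambda$, add a unit vector outside their affine hull. This yields $s$ points in convex position. Each full-dimensional simplex spanned by them has volume $\Omega(m^{-p})$, since its determinant is a nonzero integer divided by at most $m^p$. Omitting any one point removes the interior of such a simplex from the convex hull. If $s\ge s_{p-1}$, Proposition 2.2 gives $m^{-p}=O(s^{-p/(p-2)})$, that is, $s=O(m^{p-2})$. □

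### 3.2 Independent regions

Put $n=p-2$ and write vectors of $\mathbb R^p$ as $(q,a,b)\in\mathbb R\times\mathbb R^n\times\mathbb R$. For a real number $m\ge1$ and $x\in[1,2]^n$, define
$$A_x(q,a,b)=\big(q/m,\ a+qx,\ m(b+2x^\top a+q\|x\|^2)\big).$$
This linear map has determinant one and preserves the form $f(q,a,b)=qb-\|a\|^2$.

**Lemma 3.2** *There is a constant $\eta>0$ such that, for every $m\geq1$, the points $x\in[1,2]^n$ with $\|A_xz\|\ge\eta$ for all nonzero $z\in\mathbb Z^p$ form a set of measure at least $1/2$.*

**Proof** Suppose that $z=(q,a,b)\ne0$ is integral and $\|A_xz\|<\eta<1$. Then $|f(z)|\le\|A_xz\|^2<1$, so $f(z)=0$. If $q=0$, then $a=0$ and $\|A_xz\|=m|b|\ge1$, which is impossible. After changing the sign of $z$, we have $1\le q<\eta m$. The last coordinate of $A_xz$ equals $mq\|x+a/q\|^2$. Thus $x$ is within distance $\sqrt{\eta/(mq)}$ of $-a/q$.

For two integral zeros of $f$ with $q,q'>0$, we have
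$$\|a/q-a'/q'\|^2=\frac{bq'+b'q-2a^\top a'}{qq'}.$$
Distinct points $-a/q$ with $T\le q<2T$ are therefore at least $1/(2T)$ apart, and only $O(T^n)$ of them lie within distance one of the cube. Summing over the powers of two $T\le\eta m$, the excluded set has measure
$$O\Big(\sum_T T^n\big(\eta/(mT)\big)^{n/2}\Big)=O(\eta^n).$$
A sufficiently small $\eta$ proves the claim. □

**Proposition 3.3** *There is a constant $\rho\in(0,1)$ with the following property. For every integer $g\ge1$ there are $g$ bases $(w^{i,1},\dots,w^{i,p-1},d^i)$ of $\mathbb R^p$, consisting of integer vectors of norm $O(g^{1/(p-2)})$, such that every member of*
$$\Gamma_i=\{\lambda\in\mathbb R^p:\lambda^\top d^i<0,\ |\lambda^\top w^{i,l}|\le\rho|\lambda^\top d^i|\text{ for all }l\}$$
*has positive entries and has a positive inner product with every vector of every other basis. In particular, the sets $\Gamma_i$ are pairwise disjoint.*

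**Proof** We use large constants $L$ and $\Delta$, chosen below. Among the points provided by Lemma 3.2, a maximal set with mutual distances at least $\Delta/m$ has $\Omega((m/\Delta)^n)$ members. Hence some $m=O(g^{1/n})$ gives $g$ such points $x^1,\dots,x^g$.

By Minkowski's second theorem, all successive minima of the lattice $A_{x^i}\mathbb Z^p$ are $O(1)$. Every point of $\mathbb R^p$ is therefore within distance $O(1)$ of this lattice. Choose integer vectors $w^{i,1},\dots,w^{i,p-1},d^i$ whose images under $A_{x^i}/L$ are within $O(1/L)$ of the respective members of the basis
$$(1,0,0),\ (1,e_1,0),\dots,(1,e_n,0),\ (1,0,-1).\tag{2}$$
For large $L$, these images form a basis and have first coordinates at least $1/2$. The entries of $A_x^{-1}$ are $O(m)$, so the chosen vectors have norm $O(m)$.

Let $\lambda\in\Gamma_i$, scaled so that $\lambda^\top d^i=-1$. Define $\mu$ by $\lambda^\top z=\mu^\top A_{x^i}z/L$. The vector $e_p$ has inner products $0,\dots,0,-1$ with the basis (2). By continuity, we can fix $L$ and $\rho$ so that always $\|\mu-e_p\|\le1/2$.

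The images of the unit vectors under $A_x$ are $(1/m,x,m\|x\|^2)$, $(0,e_k,2mx_k)$ and $(0,0,m)$. Each such vector $u$ satisfies $\|u\|\le\sqrt3\,u_p$, so $\mu^\top u\ge u_p-\|u\|/2>0$. Thus $\lambda$ has positive entries.

Finally, let $z$ belong to basis $i'\ne i$. Write $A_{x^{i'}}z/L=(q,a,b)$ and $s=m(x^i-x^{i'})$. Direct substitution gives
$$A_{x^i}z/L=(q,\ a+qs,\ b+2s^\top a+q\|s\|^2).$$
Since $q,\mu_p\ge1/2$ and $(q,a,b)$ is bounded, we obtain $\lambda^\top z\ge\|s\|^2/4-O(1+\|s\|)$, with a constant independent of $\Delta$. As $\|s\|\ge\Delta$, this is positive for large $\Delta$. □

## 4 Lower bound

### 4.1 Construction of the instances

Fix integers $g,t\ge1$, the bases of Proposition 3.3, and $\beta=\lceil p/\rho\rceil$. For an array of digits $\sigma\in\{1,2\}^{g\times t}$, put
$$s^i=\beta\sum_{l=1}^{p-1}w^{i,l},\qquad r_{i,j}=\sum_{k=1}^j\sigma_{i,k}3^{-k},\qquad y^{i,j}=3^{2t-j}(s^i+r_{i,j}d^i).$$
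The instance $Y_\sigma$ consists of

- the *public* images $0$ and $9^t\beta p\,w^{i,l}$, which do not depend on $\sigma$, and
- the *hidden* images $y^{i,j}$ for $1\le i\le g$ and $1\le j\le t$.

All of these vectors are integral. We first show that a call concerns at most one row of $\sigma$.

**Lemma 4.1** *If $y^{i,j}$ is optimal for $\lambda\in\Lambda$, then $\lambda\in\Gamma_i$.*

**Proof** Put $\gamma=-\lambda^\top d^i$ and $\omega=\max\{0,-\min_l\lambda^\top w^{i,l}\}$. Comparison with the public images gives
$$-9^t\big(\beta(p-1)\omega+\max\{\gamma,0\}\big)\le\lambda^\top y^{i,j}\le-9^t\beta p\,\omega\le0.$$
Consequently,
$$\beta\omega\le\max\{\gamma,0\}\qquad\text{and}\qquad\beta\sum_l\lambda^\top w^{i,l}\le r_{i,j}\gamma.$$
If $\gamma\le0$, these inequalities force $\lambda$ to be orthogonal to the entire $i$th basis, which is impossible. Hence $\gamma>0$, and they give $-\gamma/\beta\le\lambda^\top w^{i,l}\le(p-1)\gamma/\beta$ for every $l$. □

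**Lemma 4.2** *The image $0$ is extreme supported in $Y_\sigma$, and $\Lambda(0)$ determines $\sigma$. For a constant $\kappa\geq1$, the coordinates of all images have absolute value at most $\kappa9^tg^{1/(p-2)}$, there are at most $\kappa gt$ images, and $\Lambda(0)$ has size at most $\kappa g$.*

**Proof** For $\theta\in[0,1]$, define $\lambda$ by $\lambda^\top d^i=-1$ and $\lambda^\top w^{i,l}=\theta/(\beta(p-1))$ for all $l$. Then $\lambda\in\Gamma_i$. By Proposition 3.3, its normalization belongs to $\Lambda(0)$ exactly if $\theta\ge r_{i,t}$. So the component determines $r_{i,t}$ and thereby row $i$ of $\sigma$. For $\theta=1$, all inequalities defining the component are strict, so it has dimension $p-1$.

The bounds on the coordinates and on the number of images are immediate. Each $y^{i,j}$ is a nonnegative combination of $y^{i,t}$ and the vectors $w^{i,l}$. We may thus drop the inequalities with $j<t$, which leaves at most $p+pg$ facets.

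An extreme point at which no inequality $\lambda^\top y^{i,t}\ge0$ is tight is also an extreme point of the component of $0$ in the instance consisting of $0$ and all $w^{i,l}$. By Lemma 3.1, there are $O(g)$ of these. If $\lambda^\top y^{i,t}=0$ at an extreme point, then $\lambda\in\Gamma_i$ by Lemma 4.1. There, only the $p$ inequalities of $w^{i,1},\dots,w^{i,p-1},y^{i,t}$ can be tight. Some $p-1$ of them determine the point, which gives at most $p$ further extreme points for each $i$. □

### 4.2 The information in one call

For $\lambda\in\Gamma_i$, put $\theta_i(\lambda)=\lambda^\top s^i/(-\lambda^\top d^i)$. For $0\le j\le t$, let $I_{i,j}$ be the open interval $(r_{i,j},r_{i,j}+3^{-j})$, where $r_{i,0}=0$. Given the first $j$ digits of row $i$, the two possible intervals $I_{i,j+1}$ are disjoint.

**Lemma 4.3** *If $\lambda\in\Lambda\cap\Gamma_i$ and $\theta_i(\lambda)\notin I_{i,j}$, then no image $y^{i,k}$ with $k\ge j+2$ is optimal for $\lambda$.*

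**Proof** Write $\theta=\theta_i(\lambda)$. Up to a common positive factor, $\lambda^\top y^{i,k}$ equals $3^{-k}(\theta-r_{i,k})$. We have $r_{i,k}<r_{i,j}+3^{-j}$. If $\theta\ge r_{i,j}+3^{-j}$, then $0$ is strictly better than $y^{i,k}$. If $\theta\le r_{i,j}$, then
$$3(r_{i,j+1}-\theta)\ge r_{i,j}-\theta+3^{-j}>r_{i,k}-\theta>0,$$
and $y^{i,j+1}$ is strictly better. □

**Proposition 4.4** *Suppose that a randomized algorithm computes $\Lambda(0)$ with probability at least $2/3$ on every $Y_\sigma$. Then it makes at least $gt/9$ calls in expectation on some $Y_\sigma$, even if each call returns all optimal images.*

**Proof** Choose $\sigma$ uniformly at random. We disclose the digits of each row from left to right. A call outside all $\Gamma_i$ discloses nothing. For a call $\lambda\in\Gamma_i$, let $j$ denote the current number of disclosed digits in row $i$. While $j<t$ and $\theta_i(\lambda)\in I_{i,j}$, disclose the next digit. Afterwards, disclose one more digit if any remains.

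By Lemmas 4.1 and 4.3, the disclosed digits determine the answer to the call. Hence the undisclosed digits remain independent and uniform, given the disclosed digits and the random choices of the algorithm. Each pass through the loop ends it with probability at least $1/2$. A call therefore discloses at most three digits in conditional expectation.

Let $\pi$ be the probability that all $gt$ digits are disclosed. If some digit is not, the output is correct with conditional probability at most $1/2$, by Lemma 4.2. Thus $2/3\le\pi+(1-\pi)/2$, so $\pi\ge1/3$. At least $gt/3$ digits are disclosed in expectation, which requires at least $gt/9$ expected calls. □

**Theorem 4.5** *Let $N$ and $M$ exceed a suitable constant. Every randomized algorithm that succeeds with probability at least $2/3$ on all instances of range $M$ with a component of size at most $N$ makes $\Omega(\Phi(N,M))$ expected calls on one of them. This holds even if each call returns all optimal images.*

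**Proof** Choose
$$g=\left\lfloor\frac{\min\{N,M^{p-2}\}}{(9\kappa)^{p-2}}\right\rfloor,\qquad t=\left\lfloor\log_9\frac{M}{\kappa g^{1/(p-2)}}\right\rfloor.$$
Both numbers are at least one, and the instances are admissible by Lemma 4.2. Moreover, $t=\Omega(\log(2+M^{p-2}/N))$. Now apply Proposition 4.4 and (1). □

## 5 Algorithm

The algorithm enlarges an inner approximation of the polar of $\Lambda(0)$. Its extreme points come from integer vectors, and the number of vectors that are still possible decreases as the approximation improves. We use this to make later searches cheaper.

A *test* at a vector $\lambda$ with $\mathbf 1^\top\lambda=1$ either confirms that $\lambda\in\Lambda(0)$ or produces $z\in Y\cup\{e_1,\dots,e_p\}$ with $\lambda^\top z<0$. It takes at most one call. We call rational data *short* if they have $O(\log M)$ bits.

### 5.1 Initialization

We begin with a standard rounding step, compare [12].

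**Lemma 5.1** *With $O(\log M)$ tests, one can find a set $S\subseteq (Y\setminus\{0\})\cup\{e_1,\dots,e_p\}$ that contains the unit vectors, and a simplex with short extreme points $\tau^1,\dots,\tau^p\in\Lambda$, such that:*

1. *every point whose barycentric coordinates are all at least $1/(2p)$ belongs to $\Lambda(0)$;*
2. *every point of $\Lambda_S=\{\lambda\in\Lambda:\lambda^\top z\ge0\text{ for all }z\in S\}$ has barycentric coordinates in $[-1,1]$.*

**Proof** Start with $S=\{e_1,\dots,e_p\}$. Choose a simplex of maximum volume in $\Lambda_S$, spanned by extreme points $\tau^i$ of $\Lambda_S$. These are short by Cramer's rule. Maximality gives the second property, so the simplex occupies a constant fraction of $\Lambda_S$.

Let $c$ be its centroid, and test the points $(c+\tau^i)/2$. If all tests succeed, the first property holds. Otherwise, add a returned vector to $S$ and repeat. The discarded halfspace contains a point with all barycentric coordinates at least $1/(2p)$, and hence a constant fraction of the simplex. So the volume of $\Lambda_S$ decreases by a constant factor. Since $\Lambda(0)\subseteq\Lambda_S$ is full-dimensional with short extreme points, its volume is at least $M^{-O(1)}$. There are therefore $O(\log M)$ repetitions. □

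Keep the final simplex and its centroid $c$. Let $H=\{a\in\mathbb R^p:\mathbf 1^\top a=0\}$, with unit ball $B$. For $a\in H$ and for $z$ with $c^\top z>0$, define
$$\lambda(a)=c-\sum_i a_i\tau^i,\qquad \bar z=\Big(\frac{(\tau^i)^\top z}{c^\top z}-1\Big)_{i=1}^p\in H.$$
The point $\bar z$ determines the ray through $z$, and
$$\lambda(a)^\top z=(c^\top z)(1-a^\top\bar z).\tag{3}$$
As $c$ is interior to $\Lambda(0)$, we have $c^\top z>0$ on $K\setminus\{0\}$. Put
$$P=\{\bar z:z\in K\setminus\{0\}\},\qquad P_0=\operatorname{conv}\{\bar z:z\in S\}.$$
Write $h_A(u)=\max_{x\in A}u^\top x$. By (3), $\lambda(a)\in\Lambda(0)$ if and only if $h_P(a)\le1$. So $\Lambda(0)$ is an affine copy of the polar of the polytope $P$. It suffices to compute $P$, which has the same size $N$. The barycentric coordinates of $\lambda(a)$ are $1/p-a_i$, so Lemma 5.1 and polarity give
$$R^{-1}B\subseteq P_0\subseteq P\subseteq RB,\qquad R=2p.\tag{4}$$

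**Definition 5.2** A *candidate* is a point $\bar z\in RB$ with $z\in\mathbb Z^p\cap[-M,M]^p$ and $c^\top z>0$.

Candidates are short, and all extreme points of $P$ and $P_0$ are candidates.

### 5.2 Directional search

Let $u\in H\setminus\{0\}$ be short. Put $\tilde u=u+\sum_{i<p}\nu^i(e_i-e_p)$, where $\nu=M^{-C}$ for a sufficiently large integer constant $C$. On candidates, $\tilde u$ preserves all strict comparisons made by $u$ and breaks all ties. Its values on distinct candidates differ by at least $M^{-O(1)}$. Let $w(u)$ be its unique maximizer over $P$. This is an extreme point that also maximizes $u$.

For $\theta>0$, a test at $\lambda(\tilde u/\theta)$ either confirms $h_P(\tilde u)\le\theta$ or returns a candidate in $P$ with value above $\theta$. Using a threshold just below $\tilde u^\top x$, one test also decides whether $h_P(\tilde u)\ge\tilde u^\top x$ for a given candidate $x$.

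We maintain a polytope $Q$ with $P_0\subseteq Q\subseteq P$. A *search* in direction $u$ replaces $Q$ by $\operatorname{conv}(Q\cup\{w(u)\})$ if $h_P(u)>h_Q(u)$. We use two implementations.

*Bisection Search* bisects on $\theta$ for $O(\log M)$ steps, until the interval is shorter than the gaps between candidate values and some test has returned a candidate. The last candidate returned is $w(u)$.

*List Search* uses a set $U$ of candidates outside $Q$ that contains all extreme points of $P$ outside $Q$. It sorts the points $x\in U$ with $u^\top x>h_Q(u)$ as $x^1,\dots,x^s$, by decreasing value of $\tilde u$. For some $r\in\{0,\dots,s\}$, the statement
$$h_P(\tilde u)\ge\tilde u^\top x^i$$
is false for $i\le r$ and true for $i>r$. Doubling followed by bisection [4] finds $r$ with $O(\log(2+r))$ tests. The procedure deletes $x^1,\dots,x^r$ from $U$. If $r<s$, it adds $x^{r+1}$ to $Q$ and deletes all points of the new $Q$ from $U$.

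**Proposition 5.3** *List Search performs a search and preserves the requirements on $U$. Afterwards,*
$$u^\top x\le h_Q(u)=h_P(u)\qquad\text{for all }x\in U.\tag{5}$$

**Proof** The points $x^1,\dots,x^r$ lie outside $P$. If $h_P(u)>h_Q(u)$, then $w(u)$ is in the list and is the first entry for which the statement is true. Hence $w(u)=x^{r+1}$. If $h_P(u)=h_Q(u)$, every entry has a larger value than $w(u)$, so $r=s$. In both cases, no remaining point has a value of $u$ above $h_P(u)$. □

### 5.3 Presentation of the algorithm and correctness

A *facet step* searches in the outer normal direction of a facet of $Q$ whose hyperplane is unmarked. If $Q$ does not grow, the hyperplane is marked. A *distance step* chooses $x\in U$ farthest from $Q$ and searches in the direction from the nearest point of $Q$ to $x$. In both cases, the direction is determined by at most $p$ candidates and can be taken to be short.

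---

**Algorithm 1** Single Component

**Require:** A solver for an instance of range $M$ in which $0$ is extreme supported.

**Ensure:** The component $\Lambda(0)$.

1. Apply Lemma 5.1 and set $Q\leftarrow P_0$.
2. Perform up to $\lfloor\sqrt M\rfloor$ facet steps with Bisection Search. Go to line 5 as soon as all facets of $Q$ are marked.
3. Let $U$ be the set of all candidates outside $Q$.
4. While $U\ne\emptyset$ and $Q$ has an unmarked facet, perform a *round* with List Search: a distance step, followed by a facet step if an unmarked facet remains.
5. Return $\{\lambda(a):a\in H,\ h_Q(a)\le1\}$.

---

Each facet step finds a new extreme point of $P$ or marks a new facet hyperplane of $P$. So there are at most $N$ facet steps and at most $N+1$ rounds. If all facets are marked or $U$ is empty, then $Q=P$. This proves correctness.

To count the calls, let $Q_j$ and $U_j$ be the sets at the start of round $j$. Let $x_j$ be the chosen farthest point, $\varepsilon_j$ its distance from $Q_j$, and $u_j$ the search direction scaled to unit length. The numbers $\varepsilon_j\le2R$ are nonincreasing, and
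$$u_j^\top x_j=h_{Q_j}(u_j)+\varepsilon_j.$$

**Lemma 5.4** $\varepsilon_j=O(j^{-2/(p-2)})$.

**Proof** Fix $\varepsilon\le2R$ and consider the rounds with $3\varepsilon/4<\varepsilon_j\le\varepsilon$. Call round $j$ *expanding* if $h_P(u_j)\ge h_{Q_j}(u_j)+\varepsilon_j/2$. In that case, let $q_j$ be the point added by its distance step. Otherwise, let $q_j=x_j$.

If rounds $j<l$ are both expanding, then $q_j\in Q_l$ and $q_l\in P$. Hence
$$u_l^\top(q_l-q_j)\ge\varepsilon_l/2,\qquad u_j^\top(q_j-q_l)\ge0.$$
If neither is expanding, then $\operatorname{dist}(x_j,Q_l)\le\varepsilon_j$ and (5) give
$$u_l^\top(q_l-q_j)\ge\varepsilon_l-\varepsilon_j,\qquad u_j^\top(q_j-q_l)\ge\varepsilon_j/2.$$
In both cases, $(u_l-u_j)^\top(q_l-q_j)\ge\varepsilon/4$. Since $\|a+b\|^2\ge4a^\top b$, the points $q_j+u_j$ of either type are at least $\sqrt\varepsilon$ apart.

Each such point has distance between $1$ and $1+\varepsilon$ from $P$, because $u_j^\top q_j\ge h_P(u_j)$ and $\operatorname{dist}(q_j,P)\le\varepsilon$. Around the points of one type, place open balls of radius $\min\{1,\sqrt\varepsilon\}/2$. These are disjoint and lie between two parallel bodies of $P$ whose radii differ by $O(\sqrt\varepsilon)$. By Steiner's formula and (4), this region has volume $O(\sqrt\varepsilon)$. As $\dim H=p-1$, there are $O(\varepsilon^{-(p-2)/2})$ rounds under consideration.

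Summing over the values $\varepsilon=2R(3/4)^i\ge\varepsilon_j$ gives $j=O(\varepsilon_j^{-(p-2)/2})$. □

**Lemma 5.5** $|U_j|=O(\varepsilon_jM^p)$.

**Proof** For $A\subseteq H$, put $\widehat A=\{z\in[-M,M]^p:c^\top z>0,\ \bar z\in A\}$. Let $Q'=\operatorname{conv}(Q_j\cup U_j)$. We estimate the volume of $\widehat{Q'}\setminus\widehat{Q_j}$ in two ways.

By (4), $Q'\subseteq Q_j+\varepsilon_jB\subseteq(1+R\varepsilon_j)Q_j$. Let $D$ be the closed cone generated by $\widehat{Q_j}$. It contains the unit vectors, so by (3) it is described by the inequalities $\lambda(a)^\top z\ge0$ with $h_{Q_j}(a)\le1$. For such $a$ and for $z\in\widehat{Q'}$, equation (3) gives $\lambda(a)^\top z\ge-R\varepsilon_jM$. Therefore
$$z+R\varepsilon_jM\mathbf 1\in D.$$
It follows that each line parallel to $\mathbf 1$ meets $\widehat{Q'}\setminus\widehat{Q_j}$ within a segment of length $O(\varepsilon_jM)$. The projection of the box along $\mathbf 1$ has volume $O(M^{p-1})$. So the volume in question is $O(\varepsilon_jM^p)$.

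Next, delete the points of $U_j$ one at a time, each time choosing an extreme point of the current hull $A$ that lies outside $Q_j$. The deleted point lies strictly beyond a facet of the new hull $A'$. Together with $p-1$ affinely independent extreme points of this facet, it corresponds to $p$ linearly independent integer vectors in the box. These vectors and the origin span a simplex of volume at least $1/p!$, whose interior lies in $\widehat A\setminus\widehat{A'}$. The volume in question is thus at least $|U_j|/p!$. □

**Theorem 5.6** *On an instance of range $M$ with a component of size $N$, Algorithm 1 makes $O(\Phi(N,M))$ calls. All weights have $O(\log M)$ bits, and the time spent outside the solver is polynomial in $N$ and $\log M$.*

**Proof** Put $N'=\min\{N,\sqrt M\}$. Lines 1 and 2 take $O(N'\log M)$ calls. This is $O(\Phi(N',M))$ and hence $O(\Phi(N,M))$.

Put $W=M^{p-2}$. Lemmas 5.4 and 5.5 give
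$$|U_j|=O\big(j\,(W/j)^{p/(p-2)}\big).\tag{6}$$
Each distance step has a nonempty list and removes at least one point from $U$. Applying (6) with $j=W$ shows that there are $O(W)$ rounds. Their number $J$ is therefore $O(\min\{N,W\})$.

The rounds $2^i\le j<2^{i+1}$ contain at most $2^{i+1}$ searches, whose values of $r$ sum to at most $|U_{2^i}|$. By (6) and concavity of the logarithm, these searches take $O(2^i\log(2+W/2^i))$ calls. The sum over $2^i\le J$ is $O(J\log(2+W/J))$, which is $O(\Phi(N,M))$ by (1).

All directions and thresholds are short, and so are the weights. Line 3 is reached only if $N\ge\lfloor\sqrt M\rfloor$. In that case, the $(2M+1)^p$ integer vectors in the box can be listed in time polynomial in $N$. All other operations are sorting and elementary polyhedral computations in fixed dimension. □

Together with Theorem 4.5, this gives the overall result.

**Theorem 5.7** (Cost of one component) *Fix $p\ge3$, and let $N$ and $M$ exceed a suitable constant. On integer instances of known range $M$, accessed only through a weighted sum solver, the optimal worst-case number of calls for computing a component of size at most $N$ is*
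$$\Theta\big(N\log(1+M^{p-2}/N)\big).$$
*This holds both for deterministic algorithms and for the expected number of calls of randomized algorithms with success probability at least $2/3$.*

### 5.4 Comparison with the literature

For three objectives, the analysis in [13] gives $O(Nv)$ calls for one component. We can now state the optimal bound in all three parameters.

**Corollary 5.8** *In the setting of Theorem 5.7, let $p=3$ and allow at most $v$ extreme supported nondominated images, where $v\ge N$. Then the optimal number of calls is $\Theta(\min\{v,N\log(1+M/N)\})$.*

**Proof** In the proof of Theorem 4.5, replace $t$ by $\min\{t,\lfloor v/(\kappa g)\rfloor\}\ge1$. Lemma 4.2 and Proposition 4.4 give the lower bound.

The lexicographic variant of the algorithm in [6] computes the whole decomposition with $O(v)$ lexicographic calls, since the planar decomposition has $O(v)$ extreme points. For known $M$, each such call can be replaced by an ordinary call at a perturbed weight. Running this algorithm and Algorithm 1 alternately gives the upper bound. □

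We next examine Algorithm 3 of [13]. It works in the plane of the points $(\lambda_1,\lambda_2)$. It first explores the boundary of $\Lambda$ and forms the convex hull of the part that belongs to the component. As long as no edge of this polygon is recognized as part of an edge of the component that still needs extending, it selects any unconfirmed edge and applies *Perpendicular Search*.

This procedure considers the segment of the perpendicular bisector that leads outwards from the midpoint of the edge to the boundary of $\Lambda$. It solves the problem at the far end, and then repeatedly at the point of the segment where the latest image ties with the given image. The resulting boundary point of the component is added to the polygon. In their conclusion, the authors state that they select edges depth-first.

**Theorem 5.9** *For every sufficiently large $k$, there is a triobjective instance with $2k+3$ integer images of $O(k)$ bits on which Algorithm 3 of [13] has a depth-first run with the following properties in exact rational arithmetic:*

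1. *it makes at least $k^2$ calls;*
2. *it computes a weight whose first coordinate, written as a fraction, has at least $2^k$ bits.*

**Proof** We use the coordinates $\xi=\lambda_1$ and $\zeta=1/2-\lambda_2$, which preserve distances. The weight set is given by $\xi\ge0$ and $\xi-1/2\le\zeta\le1/2$. Images correspond to affine functions on this triangle.

Put $\delta=4^{-k}$ and $\omega=2^{-\gamma k}$, with a large integer constant $\gamma$. Let $x_j=2^{-j-1}$ and
$$T_0(\xi)=\xi-\tfrac14-\omega,\qquad T_j(\xi)=2x_j\xi-x_j^2\quad(1\le j\le k).$$
The images are
$$0,\qquad\zeta,\qquad\zeta-\delta T_j(\xi)\quad(0\le j\le k),\qquad\psi_i=3^{k+1-i}(\zeta+2^{-i-2})\quad(1\le i\le k).$$
Multiplication by a common denominator makes them integral with $O(k)$ bits.

The component of $0$ is given by $\zeta\ge\delta T(\xi)$, where $T=\max\{0,T_0,\dots,T_k\}$. The function $T$ is nondecreasing and satisfies $0\le T(\xi)\le\xi^2$. For $j\ge1$, the function $T_j$ is the unique maximum on $(3x_j/4,3x_j/2)$.

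After the initialization, the only unconfirmed edge for the image $0$ joins $o=(0,0)$ to $\pi^0=(\xi_0,\zeta_0)$, where
$$\xi_0=\frac{1/2-\delta/4-\delta\omega}{1-\delta},\qquad\zeta_0=\xi_0-\tfrac12.\tag{7}$$
Consider the run that treats this image first and, after each search, selects the new edge incident to $o$. Let $\pi^j=(\xi_j,\zeta_j)$ be the point found from $[o,\pi^{j-1}]$.

**Claim 1:** *For $1\le j\le k$, the point $\pi^j$ lies in the relative interior of the edge on $\zeta=\delta T_j(\xi)$.*

The point $\pi^j$ lies on the graph of $\delta T$ between $o$ and $\pi^{j-1}$, at equal distance from both. Thus
$$2(\xi_j\xi_{j-1}+\zeta_j\zeta_{j-1})=\xi_{j-1}^2+\zeta_{j-1}^2.\tag{8}$$
As $0\le\zeta_j\le\zeta_{j-1}\le\delta\xi_{j-1}^2$, we obtain $|2\xi_j/\xi_{j-1}-1|\le\delta^2$. With (7), this gives $\xi_j=x_j(1+O(\delta))$, which proves the claim.

In particular, both edges created by each of these searches pass through the interior of the component. No edge extension intervenes, and the first $k$ searches take place as described.

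**Claim 2:** *Each of these searches makes at least $k$ calls.*

The searched segment starts at $\xi\le1/4+O(\delta)$ and has direction $(\zeta_{j-1},-\xi_{j-1})$. It therefore ends on the line $\zeta=\xi-1/2$ at a point with $\zeta\le-1/5$. There, $\psi_1<3^{k-1}\zeta<\psi_i$ for $i\ge2$. All other images have value at least $\zeta-\delta$, so $\psi_1$ is the unique optimum.

For $i\ge2$, the image $\psi_{i-1}$ ties with $0$ at $\zeta=-2b$, where $b=2^{-i-2}>\delta$. At that point, $\psi_i=-3^{k+1-i}b$. Earlier members of this sequence are nonnegative, later ones exceed $-2\cdot3^{k-i}b$, and all other images exceed $-3b$. So $\psi_i$ is the unique optimum. The search thus visits $\psi_1,\dots,\psi_k$ in turn, which proves the claim and the first statement.

For a reduced fraction, put $\operatorname{ht}(a/b)=\log\max\{|a|,|b|\}$.

**Claim 3:** *$\operatorname{ht}(\xi_j)\ge2\operatorname{ht}(\xi_{j-1})-Ck$ for $1\le j\le k$, with a constant $C$ independent of $\gamma$.*

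Let $\zeta=\alpha'\xi+\beta'$ be the line $\zeta=\delta T_j(\xi)$. Let $\zeta=\alpha\xi+\beta$ be the line $\zeta=\delta T_{j-1}(\xi)$ if $j\geq2$, and the line $\zeta=\xi-1/2$ if $j=1$. These lines contain $\pi^j$ and $\pi^{j-1}$, respectively. Their coefficients have $O(k)$ bits and do not involve $\omega$. By (8), $\xi_j$ is the value at $\xi_{j-1}$ of
$$\frac{\xi^2+\zeta^2-2\beta'\zeta}{2(\xi+\alpha'\zeta)},\qquad\text{where }\zeta=\alpha\xi+\beta.$$
The numerator has degree two. A common root of numerator and denominator would require
$$\frac{\beta}{1+\alpha\alpha'}=\frac{2\beta'}{1+\alpha'^2}.$$
This is impossible, since $|\beta|\ge4|\beta'|>0$ and $0<\alpha\alpha'<1$.

We now apply the standard resultant argument for heights [20]. Homogenize the fraction to obtain coprime integer quadratic forms $F$ and $G$ with $O(k)$-bit coefficients. Their resultant $\mathcal R$ is a nonzero integer. Both $\mathcal Ra^3$ and $\mathcal Rb^3$ can be written as $L_1F+L_2G$, with integer linear forms $L_1,L_2$ in $(a,b)$ whose coefficients have $O(k)$ bits. For coprime integers $a$ and $b$, it follows that $\gcd(F(a,b),G(a,b))$ divides $\mathcal R$, and that
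$$\max\{|F(a,b)|,|G(a,b)|\}\ge2^{-O(k)}|\mathcal R|\max\{|a|,|b|\}^2.$$
Dividing by the greatest common divisor proves the claim.

By (7), $\omega$ is an affine function of $\xi_0$ whose coefficients have $O(k)$ bits, independently of $\gamma$. Hence $\operatorname{ht}(\xi_0)\ge\gamma k-O(k)\ge(C+1)k$ for large $\gamma$. Claim 3 now gives $\operatorname{ht}(\xi_k)\ge Ck+2^kk$, which proves the second statement. □

The first statement shows that the count of calls in [13, Theorem 4.5] is tight for the algorithm as stated. The second shows that the output polynomial running time in [13, Corollary 4.6] fails for some admissible edge orders when the bits of exact fractions are counted. It does not affect the output polynomial solvability of the problem, and it does not concern implementations with rounded weights.

## 6 Conclusion

For every fixed number $p\ge3$ of integer-valued objectives with known range, we have determined the number of weighted sum calls needed for one weight set component, up to a constant factor. Neither randomization nor a solver that reports all optimal images improves this order. A deterministic output polynomial algorithm attains it with short weights. In contrast, repeated Perpendicular Search can essentially double the encoding length of the weights at each step.

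Two questions remain. Our lower bound treats the solver as a black box, so particular problem classes with explicitly given data may admit fewer calls. It is also open whether some rule for selecting edges keeps the weights of the method in [13] polynomially long on all instances.
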